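\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Bayesian Pairwise Estimation Under Arbitrary Sampling Dependence:\\
A Necessary and Sufficient Design Condition\\ and a Sharp Rate for Overlapping Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudo posterior corrects for informative sampling by raising each likelihood contribution to a sampling weight. Williams and Savitsky proposed pairwise weights in order to enlarge the class of designs under which it contracts, and imposed conditions on inclusion probabilities of orders two to four. We determine the largest class that can be reached by any choice of weights. It consists of the designs which, apart from a rare family of samples, miss each fixed set of units with a probability that is exponentially small in the size of the set. For these designs we construct pairwise weights that give contraction at the population rate, with no logarithmic loss. We need no factorization of inclusion probabilities, no positive joint inclusion probabilities, and no entropy condition on the model. The result also holds for joint models of overlapping pairs, such as ties in a network. The squared rate then has one further term, the weight of a heaviest matching divided by the population size, which no estimator can avoid over the class. Our weights use the whole design distribution. We show that inclusion probabilities of bounded order cannot suffice, by an example that also refutes the earlier theorem as stated.
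\end{abstract}

\section{Introduction}\label{sec:intro}

Survey data are often analyzed in order to learn the distribution, $P_0$, that generated a finite population of $N$ units. When the selection of the sample depends on the responses, the sample does not look like a draw from $P_0$ and the design is called informative. \citet{ST16} compensate by attaching the exponent $1/\pi_i$ to the likelihood of a sampled unit, where $\pi_i$ is its inclusion probability. Their theory asks that inclusions be nearly pairwise independent. \citet{WS18}, hereafter WS, sought to admit more dependent designs by weighting each sampled pair by the inverse of its joint inclusion probability, $\pi_{ij}$. Their Theorem~2.1 asserts that the expected pseudo posterior mass at distance more than $M\xi$ from $P_0$ is $O\{1/(N\xi^2)\}$, where $\xi$ is the usual rate for a fully observed population. It assumes entropy, sieve and prior mass conditions (A1)--(A3), a lower bound on every $\pi_{ij}$ (A4), restrictions on third and fourth order inclusion probabilities (A5)--(A6), and a constant sampling fraction (A7).

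This raises the question of how far the class of designs can be enlarged by a better choice of weights. No weight can stand in for a part of the population that the sample $S$ fails to reach. We show that this is the only obstruction. If
\begin{equation}\label{eq:hit}
\Pr(S\cap A=\emptyset\mid\text{population})\le e^{\,b-\tau|A|}\qquad\text{for every set of units }A,
\end{equation}
for constants $\tau>0$ and $b$, then there are pairwise weights, depending only on the design and the realized sample, under which the bound of WS holds for every model that satisfies the prior mass condition. Allowing \eqref{eq:hit} to ignore a rare family of samples gives a condition that is also necessary. Inequality \eqref{eq:hit} is one-sided and does not ask any dependence to attenuate.

\subsection{Examples}\label{sec:examples}

\textit{Example 1: Households.} Suppose that the population is divided into households of size at most $m$, and that the first stage misses any given $k$ households with probability at most $e^{-\tau_1k}$. Poisson, simple random and stratified simple random sampling at rates of at least $\tau_1$ all qualify. Selected households are subsampled independently, each member being retained with probability at least $q$. The thinning argument that gives \eqref{eq:soft} below shows that \eqref{eq:hit} holds with $b=0$ and $\tau=q(1-e^{-\tau_1})/m$. Dependence within a household is unrestricted. In particular we may select one person per household, so that some $\pi_{ij}$ vanish and (A4) fails.

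\textit{Example 2: Dependence across the whole population.} Sort the units by their response, and toss one coin to decide which half is sampled independently at rate $3/4$ and which at rate $1/4$. Then $\pi_i=1/2$ and $\pi_{ij}\in\{3/16,5/16\}$, so no pair factors, yet \eqref{eq:hit} holds with $\tau=\log(4/3)$. More generally, \eqref{eq:hit} is preserved under arbitrary mixtures of designs. It is also preserved when a sample is enlarged by any mechanism, such as tracing the contacts of respondents.

\textit{Example 3: Ties in a network.} A response $Y_{ij}$, such as the trade between two firms, is recorded when both $i$ and $j$ are sampled. Pairs overlap, their responses are dependent, and the density of $Y_{ij}$ is not a product over $i$ and $j$. The theorem of WS does not address such a model.

\subsection{Estimation of Models for Units and for Pairs}

We let the analyst specify a density for the response of each pair, along with the relative importance of the pairs. The product densities of WS are a special case. Theorem~\ref{thm:main} gives a finite sample bound, valid for every design, at the squared radius
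\[
\xi^2+\Gamma/N,
\]
where $\Gamma$ is the largest total importance of a collection of disjoint pairs. When all pairs are equally important, as in WS, we have $\Gamma\le1$ and the rate is $\xi$. For a regular network of degree $D$ the additional term is at most $1/(2D)$. A condition on the sampling of \emph{units} therefore suffices for inference about \emph{pairs} whenever the degree grows.

Section~\ref{sec:sharp} shows that the result is sharp in three respects. The design condition is necessary (Theorem~\ref{thm:necessary}). The term $\Gamma/N$ cannot be removed for any choice of importances (Proposition~\ref{prop:floor}). Finally, the weights cannot be replaced by any function of inclusion probabilities of bounded order (Proposition~\ref{prop:counter}). The last result includes a counterexample to Theorem~2.1 of WS, so an improvement of that theorem could not simply weaken its hypotheses and keep its weights.

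\subsection{Review of Related Methods and Results}

\citet{WS20} return to first order weights and allow $O(N)$ pairs of inclusions not to factor. \citet{HW21} develop limit theory for the Horvitz--Thompson empirical process and apply it to contraction of the inverse probability weighted posterior. These are the most general contraction statements that we know of. Both fix the weights at $1/\pi_i$, which are inconsistent in Example~2. Another line of work models the weights jointly with the responses \citep{LS19,MKC26}. \citet{YRL16} use weighted pairwise likelihoods for two-level parametric models.

Weights that depend on the realized sample have precedents in the estimation of means. \citet{Tille99} uses conditional inclusion probabilities. \citet{CVV20} compute nearly optimal sample-dependent weights for worst case mean squared error, and ask which properties of a design make accurate estimation possible. For posterior contraction we need much more than a mean squared error bound, namely one set of nonnegative weights that controls the exponential moments of all log likelihood ratios, bounded or not.

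Our proofs borrow several ideas. That a tempered likelihood needs only a prior mass condition is known from \citet{Zhang06} and \citet{BPY19}. When $b=0$, inequality \eqref{eq:hit} says that the complement of the sample is \emph{spread} \citep{Tal10,FKNP21}. Our reduction to this case is the greedy partition of \citet{GPW17} and \citet{KZ24}. To avoid logarithmic factors we use the area identity of \citet{Zadik26}; see also \citet{PZ26} and the coupling approach to Gaussian suprema of \citet{Liu25} and \citet{vH25}. The decomposition of overlapping pairs into matchings goes back to \citet{Hoeffding63} and \citet{Janson04}, and we bound quadratic forms as in \citet{HKZ12}. Our contributions are the construction of the weights, the matching bound, and the resulting characterization.

\section{Pairwise Weighting Under Arbitrary Dependence}\label{sec:method}

Let $U=\{1,\dots,N\}$ with $N\ge2$. Each pair $e=\{i,j\}$ of distinct units has a response $Y_e$ and a nonrandom importance $c_e\ge0$, scaled so that
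\begin{equation}\label{eq:c}
\sum_{e\ni i}c_e\le1\qquad\text{for every }i\in U.
\end{equation}
We discard the pairs with $c_e=0$ and assume that at least one pair remains. The true marginal density of $Y_e$ is $p_{0,e}$. The analyst specifies jointly measurable densities $p_{\theta,e}$ and a prior $\Pi$ for $\theta$.

The setting of WS is the case in which $X_1,\dots,X_N$ are independent, not necessarily identically distributed, and
\[
c_e=\frac1{N-1},\qquad Y_{\{i,j\}}=(X_i,X_j),\qquad p_{\theta,\{i,j\}}=p_{\theta,i}\otimes p_{\theta,j}.
\]
We call this the \emph{unit model}.

\subsection{Pseudo Posterior Distribution}

A design is a probability distribution $\mu$ on the subsets of $U$. It may be any measurable function of the population, that is, of all responses and any further design variables. Given the population, the sample $S$ is drawn from $\mu$, and $Y_e$ is observed when $e\subset S$. We write $\E_\mu$ for expectation over $S$ given the population, and $\E$ and $\Pr$ for the joint law.

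A weighting rule maps $(\mu,S)$ to weights $w_e\ge0$ that vanish unless $e\subset S$. The rule of WS is $w_{\{i,j\}}=c_{\{i,j\}}\one\{i,j\in S\}/\pi_{ij}$. The pseudo posterior is
\begin{equation}\label{eq:post}
\Pi^w(B)=\frac{\int_BL_\theta\,d\Pi(\theta)}{\int L_\theta\,d\Pi(\theta)},
\qquad
L_\theta=\prod_e\Big\{\frac{p_{\theta,e}}{p_{0,e}}(Y_e)\Big\}^{w_e},
\end{equation}
with $0^0=1$, and with $\Pi^w=\Pi$ if the denominator vanishes. The factors $p_{0,e}$ cancel. In the unit model, \eqref{eq:post} gives unit $i$ the exponent $\sum_{e\ni i}w_e$.

\subsection{Population and design functionals}

For an array $(f_e)$ write $\av{f}=(2/N)\sum_ec_ef_e$. By \eqref{eq:c} the coefficients in this average sum to at most one. Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and
\[
d^2(\theta)=\av{h^2(p_\theta,p_0)}.
\]
This distance involves all pairs, whether sampled or not. In the unit model it dominates the population Hellinger distance of WS,
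\[
d_N^2(\theta)=\frac1N\sum_ih^2(p_{\theta,i},p_{0,i}),
\]
because marginalization cannot increase $h$.

Put $\ell_{\theta,e}=\log(p_{0,e}/p_{\theta,e})(Y_e)$. For $\xi\ge0$ define
\[
B_\xi=\big\{\theta:\av{\E\ell_\theta}\le\xi^2,\ \av{\E\ell_\theta^2}\le\xi^2\big\},
\qquad
\sigma^2=\sup_{\theta\in B_\xi}\av{\E(\ell_\theta-1)_+^2}\le\xi^2 .
\]
A \emph{matching} is a collection $\cM$ of mutually disjoint pairs. We set
\[
\Gamma=\max_{\cM}\sum_{e\in\cM}c_e .
\]
The design enters our bound only through
\begin{equation}\label{eq:Delta}
\Delta_\mu(\tau,b)=\min\Big\{\mu(\cE):\ \mu\big(\{S:S\cap A=\emptyset\}\setminus\cE\big)\le e^{\,b-\tau|A|}\ \text{ for all }A\subset U\Big\},
\end{equation}
where $\cE$ ranges over families of samples. This is the probability that must be discarded for \eqref{eq:hit} to hold. It is nonincreasing in $b$, and it is zero under \eqref{eq:hit}.

\subsection{Main result}

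We use three conditions, with constants $C,C_0>0$ and $\tau\in(0,1]$.

\begin{description}
\item[(C1)] (Independence of disjoint pairs) For every matching $\cM$, the responses $(Y_e)_{e\in\cM}$ are mutually independent.
\item[(C2)] (Prior mass near the truth) $\Pi(B_\xi)\ge\exp(-CN\xi^2)$.
\item[(C3)] (Hitting condition) $\E\,\Delta_\mu(\tau,b)\le C_0/b$ for all $b>0$.
\end{description}

Condition (C1) holds in the unit model. It also holds whenever $Y_{\{i,j\}}$ is a function of $X_i$, $X_j$ and a noise variable attached to the pair, all of these being independent. Condition (C2) is the counterpart of (A3), which originates in \citet{GGV00}. Nothing corresponds to (A1) or (A2), and (C3) replaces all of (A4)--(A7). If \eqref{eq:hit} holds almost surely with $b=b_0$, then (C3) holds for any positive $C_0\ge b_0$.

\begin{theorem}\label{thm:main}
Fix $\tau\in(0,1]$ and $C>0$. There are constants $\eta,K>0$ depending only on $\tau$, a constant $M\ge1$ depending only on $(\tau,C)$, and a Borel rule $(\mu,S)\mapsto v\in[0,1]^U$ with $v_i=0$ for $i\notin S$, such that the weights
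\begin{equation}\label{eq:weights}
w_{\{i,j\}}=\tfrac14\,\eta\,c_{\{i,j\}}\,v_iv_j
\end{equation}
have the following property. If \textup{(C1)} and \textup{(C2)} hold, then for every design and every $\varepsilon\ge M\max\{\xi,\sqrt{\Gamma/N}\}$,
\begin{equation}\label{eq:main}
\E\,\Pi^w\{\theta:d(\theta)\ge\varepsilon\}\le4e^{-KN\varepsilon^2}+\frac{\sigma^2}{KN\varepsilon^4}+\E\,\Delta_\mu(\tau,KN\varepsilon^2).
\end{equation}
If \textup{(C3)} also holds, the right side is at most $(5+C_0)/(KN\varepsilon^2)$. The rule for $v$ does not depend on the model, the prior, $\xi$ or the importances.
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{eq:const}
\kappa=\frac\tau{18},\qquad T=\log\frac8{\kappa^2},\qquad\eta=\frac1{256\,T},\qquad\lambda=\eta\kappa^2,\qquad n_*=\frac{\lambda N}4,
\end{equation}
and take $K=\min\{\lambda/56,\ \kappa^4/1568\}$ and $M^2=14\max\{2^{16}\kappa^{-4},\ 4C/\lambda\}$. Then $t=\varepsilon^2/14$ satisfies
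\begin{equation}\label{eq:t}
t\ge\frac{\xi^2}{\kappa^2},\qquad t\ge\frac{2^{16}\,\Gamma}{\kappa^4N},\qquad\Pi(B_\xi)\ge e^{-n_*t}.
\end{equation}
Proposition~\ref{prop:weights} supplies $v$ and an auxiliary statistic $\zeta$. Since $n_*\le\tau N/32$, it shows that the event $H=\{\zeta\le Nt/4\}$ has
\[
\Pr(H^c)\le\E\,\Delta_\mu(\tau,\tau Nt/16)+2e^{-n_*t}.
\]
By Lemma~\ref{lem:den}, the probability that $H$ occurs and the denominator of \eqref{eq:post} is below $e^{-4n_*t}$ is at most $e^{-n_*t}+8\sigma^2/(\kappa^4Nt^2)$. By Lemma~\ref{lem:num}, the rest of $H$ contributes at most $e^{4n_*t}e^{-5n_*t}$ to the left side of \eqref{eq:main}. Adding these terms and substituting $t=\varepsilon^2/14$ gives \eqref{eq:main}. The bound under (C3) follows from $e^{-x}\le1/x$ and $\sigma\le\varepsilon$.
\end{proof}

In the setting of WS the theorem reads as follows. For units that are not identically distributed, the two moments in (A3) are understood as averages over $U$.

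\begin{corollary}\label{cor:unit}
In the unit model, suppose that the prior mass condition \textup{(A3)} of WS holds with constant $C$ at a rate $\xi$ with $N\xi^2\ge1$, and that \textup{(C3)} holds. Then the weights \eqref{eq:weights} satisfy
\[
\E\,\Pi^w\{\theta:d_N(\theta)\ge2M\xi\}\le\frac{5+C_0}{KN\xi^2}.
\]
\end{corollary}

\begin{proof}
The log likelihood ratio of a pair is the sum of those of its two units, so the neighborhood in (A3) is contained in $B_{2\xi}$. Also $\Gamma\le N/\{2(N-1)\}\le1$ and $d_N\le d$. Apply Theorem~\ref{thm:main} with $2\xi$ in place of $\xi$.
\end{proof}

WS state their conclusion in a sample-weighted distance $d_N^\pi$. Under their assumption $\pi_{ij}\ge1/\gamma$ one has $d^\pi_N\le\sqrt\gamma\,d_N$, so the corollary covers that distance as well. If \eqref{eq:hit} holds and $\sigma=0$, only the exponential term in \eqref{eq:main} remains once $KN\varepsilon^2\ge b$.

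The application that motivated WS concerns the joint behavior of spouses. These pairs are disjoint, so $\Gamma/N$ is not small and a condition on the sampling of persons cannot be enough. We instead take couples as the units. Let $X_k$ be the bivariate response of couple $k$, with arbitrary dependence between the spouses and independence across couples, and let $S$ be the set of couples with both members observed. Corollary~\ref{cor:unit} and Theorem~\ref{thm:necessary} then show that (C3) for this induced design is necessary and sufficient for the joint distribution of spouses to be estimated with the stated bound.

The weights come from Lemma~\ref{lem:subg}. It shows that any design satisfying \eqref{eq:hit} with $b=0$ carries bounded, nonnegative, design-unbiased unit weights that obey Hoeffding's inequality, with a constant free of $N$. Products of these weights need not be unbiased for pairs, since some pairs may never be sampled. Lemma~\ref{lem:quad} shows that $\Gamma$ controls the resulting error.

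\section{Sharpness of the Result}\label{sec:sharp}

\subsection{Necessity of the Hitting Condition}

Consider a unit model with at most $e^k$ members, one of which is $P_0$, under the uniform prior. It satisfies (A1)--(A3) of WS with $N\xi^2=k$ and $C=1$. These finite models already force (C3).

\begin{theorem}\label{thm:necessary}
Let $\mu$ be a nonrandom design, and let $M\ge1$ and $C'>0$. Suppose that for every $k\ge1$ and every such model there are nonnegative weights, supported on the sample, for which
\[
\E\,\Pi^w\big\{d_N\ge M\sqrt{k/N}\big\}\le C'/k .
\]
Then \textup{(C3)} holds with $\tau=M^{-2}$ and $C_0=\max\{1,4C'\}$.
\end{theorem}

\begin{proof}
For $A\subset U$ let $P_A$ be the law under which $X_i=\one\{i\in A\}$ for all $i$, and take $P_0=P_\emptyset$. Then $d_N^2(P_A)=2|A|/N$.

Fix $k\ge1$. For as long as possible, choose sets $A_1,A_2,\dots$ of size at least $M^2k/2$ such that, with probability greater than $2e^{-k}$, the sample misses $A_j$ and meets each of $A_1,\dots,A_{j-1}$. These events are disjoint, so the process stops after $J<e^k/2$ steps. Let $\cE_k$ be the family of samples that miss some $A_j$. Because the process has stopped,
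\begin{equation}\label{eq:stop}
\mu\big(\{S:S\cap A=\emptyset\}\setminus\cE_k\big)\le2e^{-k}\qquad\text{whenever }|A|\ge M^2k/2.
\end{equation}
The model $\{P_0,P_{A_1},\dots,P_{A_J}\}$ has at most $e^k$ members. On $\cE_k$ some $P_{A_j}$ has the same weighted likelihood as $P_0$, whatever the weights, so $P_0$ receives mass at most $1/2$. All other members lie at distance at least $M\sqrt{k/N}$. Hence $\mu(\cE_k)\le2C'/k$.

For $b\ge1$ put $\cE=\bigcup_{j\ge0}\cE_{2^jb}$, so that $\mu(\cE)\le4C'/b$. If $|A|\ge M^2b/2$, apply \eqref{eq:stop} with the $k=2^jb$ for which $M^2k/2\le|A|<M^2k$. This gives the bound $2e^{-k}\le e^{b-|A|/M^2}$. For smaller $A$ we have $e^{b-|A|/M^2}\ge1$. Thus $\Delta_\mu(M^{-2},b)\le4C'/b$. For $b<1$ use $\Delta_\mu\le1$.
\end{proof}

Together with Corollary~\ref{cor:unit}, this gives the characterization. \emph{A sequence of nonrandom designs admits weights that achieve the bound $O\{1/(N\xi^2)\}$ in the population distance $d_N$, uniformly over unit models satisfying \textup{(A1)--(A3)}, if and only if it satisfies \textup{(C3)} with constants free of $N$.} Sufficiency holds also when the design is chosen after seeing the population. Conditions (A4)--(A7) are of a different kind from (C3), and we do not claim that they imply it. Where (C3) fails, however, no weights achieve this bound.

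If exponential error bounds are required, then \eqref{eq:hit} is necessary for any method at all. Suppose that every two product laws can be tested against each other with both error probabilities at most $Be^{-KNd_N^2}$. The data under $P_\emptyset$ and $P_A$ coincide when $S$ misses $A$. It follows that $\mu(S\cap A=\emptyset)\le2Be^{-2K|A|}$.

\subsection{Necessity of the Matching Term}

\begin{proposition}\label{prop:floor}
For any importances satisfying \eqref{eq:c}, there are a design satisfying \eqref{eq:hit} with $(\tau,b)=(\log2,0)$ and two populations satisfying \textup{(C1)} with the following property. Under one of the two populations, any given estimator is at $d$-distance at least $\sqrt{\Gamma/N}$ from the truth with probability at least $1/2$.
\end{proposition}

\begin{proof}
Let $\cM$ be a matching that attains $\Gamma$. Select one member of each pair in $\cM$ uniformly, and select each remaining unit with probability $1/2$, all independently. A set $A$ is missed with probability at most $2^{-|A|}$. Let $Y_e=0$ for all $e$ in the first population, and $Y_e=\one\{e\in\cM\}$ in the second. No pair in $\cM$ is ever observed, so the data have the same law in both cases. The two populations are at distance $2\sqrt{\Gamma/N}$, and the triangle inequality completes the proof.
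\end{proof}

\subsection{Inclusion Probabilities of Bounded Order}

We read (A6) as a condition on four distinct units. If repeated indices were allowed, it would force $\pi_{ij}\to1$ and contradict (A7).

\begin{proposition}\label{prop:counter}
Fix an integer $m\ge4$. There is a sequence of identically distributed unit models and designs that satisfies \textup{(A1)--(A7)} of WS with $\xi^2\asymp(\log N)/N$, satisfies \eqref{eq:hit} with $(\tau,b)=(\log\frac43,0)$, and has the following properties.
\begin{enumerate}
\item[(i)] For any nonnegative weights determined by $S$ and the inclusion probabilities of order at most $m$, we have $\liminf_N\E\,\Pi^w\{d_N\ge1/4\}\ge1/30$.
\item[(ii)] For the weights of WS, we have $\E\,\Pi^w\{d_N^\pi\ge1/4\}\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathbb F$ be the field of characteristic two whose size $q$ lies in $[N^3,2N^3)$, and let $\chi:\mathbb F\to\{-1,1\}$ take each value equally often. Let $P_0$ be uniform on $\mathbb F\times\{-1,1\}$. For each polynomial $g$ over $\mathbb F$ of degree less than $m$, let $P_g$ have density
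\[
p_g(z,s)=1+\tfrac12\,s\,\chi(g(z))
\]
with respect to $P_0$. Then $h^2(P_g,P_0)=2-\sqrt{3/2}-\sqrt{1/2}>1/16$. Put the uniform prior on the $q^m+1$ indices. Conditions (A1)--(A3) hold with $N\xi^2=\log(q^m+1)$.

Write $X_i=(z_i,s_i)$. If the $z_i$ are distinct, the design draws $g$ uniformly and then includes the units independently with probabilities $p_g(X_i)/2\in\{1/4,3/4\}$. Otherwise it includes them independently with probability $1/2$. Inequality \eqref{eq:hit} is immediate. By interpolation, the values of $g$ at any $m$ distinct points are independent and uniform; this is the construction of \citet{Joffe74}. Every inclusion probability of order $j\le m$ therefore equals $2^{-j}$, for every population. This gives (A4)--(A6). Fourth moments and the Borel--Cantelli lemma give $|S|/N\to1/2$ almost surely, which is (A7).

The weights in (i) are thus functions of $S$ alone. Let $W_i\ge0$ be the exponent of unit $i$. A tie among the $z_i$ has probability at most $1/(2N)$, so up to that error we may compute as though $g$ were always used. Given $(g,S)$, the sampled $X_i$ are then independent draws from $P_g$. The log pseudo posterior odds of $g$ against $P_0$ are
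\[
\Lambda=\sum_{i\in S}W_i\log p_g(X_i).
\]
Each logarithm equals $\log\frac32$ with probability $3/4$ and $\log\frac12$ otherwise. Its mean exceeds $0.13$ and its second moment is below $0.25$. If all $W_i$ vanish then $\Lambda=0$. Otherwise, conditionally on $(g,S)$, the Cauchy--Schwarz and Minkowski inequalities give
\[
\Pr(\Lambda>0)\ge\frac{(\E\Lambda)^2}{\E\Lambda^2}\ge\frac{0.13^2}{0.25}>\frac1{15}.
\]
When $\Lambda\ge0$ the mass of $P_0$ is at most $1/2$, which proves (i).

Under the weights of WS, every sampled unit has $W_i=4(|S|-1)/(N-1)\to2$. Hence $\Lambda\to\infty$ in probability and the mass of $P_0$ tends to zero. Their distance satisfies $(d_N^\pi)^2=(N^{-1}\sum_iW_i)\,d_N^2$, and $N^{-1}\sum_iW_i\to1$. This proves (ii).
\end{proof}

Part (ii) contradicts Theorem~2.1 of WS. The proof of their Lemma~A.1 treats the likelihood ratio as being at most one, which fails here. The argument applies equally to the weights $1/\pi_i=2$, and hence to the corresponding statements of \citet{ST16} and \citet{WS20}. On the same example, Corollary~\ref{cor:unit} gives contraction at the rate $\sqrt{(\log N)/N}$.

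\section{Conclusions}

Whether a weighted pseudo posterior can attain the bound of WS is decided by how often the design misses sets of units. Dependence among inclusions matters only through this, provided that the weights may adapt to the realized sample. One set of unit weights serves all models for units. Through its pairwise products it also serves all models for overlapping pairs, up to the unavoidable term $\Gamma/N$.

The result has limits. The weights solve a convex feasibility problem that involves the whole design distribution, and we give no efficient algorithm for general designs. They temper the likelihood, and we make no claim about the frequentist coverage of credible sets. Our constants are large and depend polynomially on $1/\tau$. The bound \eqref{eq:main} remains valid when the sampling fraction vanishes, but we claim sharpness only for fixed $\tau$, which corresponds to the nonvanishing sampling fraction studied by WS.

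\appendix

\section{Enabling Lemmas}\label{app:lemmas}

The constants in both appendices are those of \eqref{eq:const}. The next proposition, proved in Appendix~\ref{app:weights}, contains all that we use about the weights.

\begin{proposition}\label{prop:weights}
There are Borel maps $(\mu,S)\mapsto v\in[0,1]^U$ and $(\mu,S)\mapsto\zeta\in\{0,\dots,N\}$, with $v_i=0$ for $i\notin S$, such that the following hold for every design $\mu$. For all importances satisfying \eqref{eq:c} and all numbers $r_e\ge0$, the weights \eqref{eq:weights} satisfy
\begin{equation}\label{eq:W1}
\E_\mu\Big[e^{-2\lambda\zeta}\prod_er_e^{4w_e}\Big]\le\exp\Big(\frac{2^{15}\lambda\Gamma}{\kappa^4}\Big)\prod_e(1-\lambda+\lambda r_e)^{c_e}.
\end{equation}
For all $y>0$,
\begin{equation}\label{eq:W2}
\mu(\zeta>y)\le\Delta_\mu(\tau,\tau y/4)+2e^{-\tau y/8}.
\end{equation}
\end{proposition}

For the rest of this appendix, assume (C1), let $t$ satisfy \eqref{eq:t}, and put $H=\{\zeta\le Nt/4\}$.

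We first note that there are numbers $\alpha_\cM\ge0$, indexed by matchings and summing to one, with
\begin{equation}\label{eq:match}
c_e/2=\sum_{\cM\ni e}\alpha_\cM\qquad\text{for every }e.
\end{equation}
Indeed, for an integer $k$, the multigraph with $\lfloor kc_e\rfloor$ copies of each $e$ has maximum degree at most $k$. Greedy edge coloring splits it into $2k$ matchings, some possibly empty. Thus $(\lfloor kc_e\rfloor/2k)_e$ lies in the convex hull of the indicators of matchings, and we let $k\to\infty$.

\begin{lemma}\label{lem:num}
If each $r_e$ is a nonnegative integrable function of $Y_e$, then
\begin{equation}\label{eq:basic}
\E\Big[\one_H\prod_er_e^{2w_e}\Big]\le\exp\big\{2n_*t+n_*\av{\E r-1}\big\}.
\end{equation}
Consequently
\[
\E\Big[\one_H\int_{d^2(\theta)\ge14t}L_\theta\,d\Pi(\theta)\Big]\le e^{-5n_*t}.
\]
\end{lemma}

\begin{proof}
On $H$ we have $e^{\lambda\zeta}\le e^{n_*t}$. By \eqref{eq:t} we also have $2^{14}\lambda\Gamma/\kappa^4\le n_*t$. Given the population, the $r_e$ are constants. Jensen's inequality for the square root and \eqref{eq:W1} give
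\[
\E_\mu\Big[\one_H\prod_er_e^{2w_e}\Big]\le e^{2n_*t}\prod_eg_e^{c_e/2},\qquad g_e=1-\lambda+\lambda r_e .
\]
By \eqref{eq:match}, H\"older's inequality and (C1),
\[
\E\prod_eg_e^{c_e/2}=\E\prod_\cM\Big(\prod_{e\in\cM}g_e\Big)^{\alpha_\cM}\le\prod_e(\E g_e)^{c_e/2}\le\exp\Big\{\frac\lambda2\sum_ec_e(\E r_e-1)\Big\}.
\]
This proves \eqref{eq:basic}. Now take $r_e=(p_{\theta,e}/p_{0,e})^{1/2}(Y_e)$, for which $\E r_e=1-h^2(p_{\theta,e},p_{0,e})/2$. We obtain
\[
\E[\one_HL_\theta]\le\exp\{2n_*t-n_*d^2(\theta)/2\},
\]
and Tonelli's theorem finishes the proof.
\end{proof}

For $t\ge4$ the event $H$ is certain, so the last display also shows that the denominator of \eqref{eq:post} is almost surely finite.

\begin{lemma}\label{lem:den}
We have
\[
\Pr\Big(H\cap\Big\{\int L_\theta\,d\Pi(\theta)<e^{-4n_*t}\Big\}\Big)\le e^{-n_*t}+\frac{8\sigma^2}{\kappa^4Nt^2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_\xi$ be the prior conditioned on $B_\xi$, and set
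\[
f_e=\int\min(\ell_{\theta,e},1)\,d\Pi_\xi(\theta),\qquad a_e=\int(\ell_{\theta,e}-1)_+\,d\Pi_\xi(\theta).
\]
Both are functions of $Y_e$. By Jensen's inequality and \eqref{eq:t},
\begin{equation}\label{eq:jensen}
\int L_\theta\,d\Pi(\theta)\ge\exp\Big\{-n_*t-\sum_ew_ef_e-\sum_ew_ea_e\Big\}.
\end{equation}

Since $\exp\{\min(x,1)\}\le1+x+x^2$ for all real $x$, Jensen's inequality gives $\av{\E\exp(f)-1}\le2\xi^2\le2t$. Apply \eqref{eq:basic} with $r_e=\exp(f_e)$, and then Markov's inequality, to get
\[
\Pr\Big(H\cap\Big\{\sum_ew_ef_e>\tfrac52n_*t\Big\}\Big)\le e^{4n_*t-5n_*t}=e^{-n_*t}.
\]

Next, $w_e\le\eta c_e/4$ implies $\sum_ew_ea_e\le n_*\av a/(2\kappa^2)$. From $(x-1)_+\le x^2/4$ we get $\E\av a\le\xi^2/4\le\kappa^2t/4$. By \eqref{eq:match}, $\av a=(4/N)\sum_\cM\alpha_\cM\sum_{e\in\cM}a_e$. Convexity of the variance and (C1) then give
\[
\operatorname{Var}\av a\le\frac{16}{N^2}\sum_\cM\alpha_\cM\sum_{e\in\cM}\E a_e^2=\frac4N\av{\E a^2}\le\frac{4\sigma^2}N .
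\]
By Chebyshev's inequality, $\Pr(\av a>\kappa^2t)\le8\sigma^2/(\kappa^4Nt^2)$. Outside this event $\sum_ew_ea_e\le n_*t/2$. Substituting the two bounds in \eqref{eq:jensen} proves the lemma.
\end{proof}

\section{Construction of the Pairwise Weights}\label{app:weights}

We first treat designs for which
\begin{equation}\label{eq:pure}
\mu(S\cap A=\emptyset)\le e^{-9\kappa|A|}\qquad\text{for all }A\subset U,
\end{equation}
where $9\kappa=\tau/2$. We then split an arbitrary design into pieces of this kind. The design is fixed throughout this appendix. Expectations are over $S$ and any auxiliary Gaussian vector, and $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:subg}
Under \eqref{eq:pure} there is a map $S\mapsto v(S)\in[0,1]^U$, with $v_i(S)=0$ for $i\notin S$, such that
\begin{equation}\label{eq:subg}
\E\exp\Big\{\sum_i(v_i-\kappa)g_i\Big\}\le\exp(8\|g\|^2)\qquad\text{for all }g\in\R^U .
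\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^U$. For a map $x$ from the support of $\mu$ to $\R^U$, let $W(x)$ be the supremum of $\E[G^\top x(S)]$ over all couplings of $G$ with $S\sim\mu$. Steps 1--3 show that every such map satisfies
\begin{equation}\label{eq:dual}
\E\Big[\kappa\sum_{i\in U}x_i(S)_+-\sum_{i\in S}x_i(S)_+\Big]\le4W(x).
\end{equation}
Step 4 deduces the lemma.

\emph{Step 1: thinning.} Fix $A$, and form $A'$ by keeping each of its elements independently with probability $1-e^{-1}$. Then $\Pr(S\cap A'=\emptyset\mid S)=e^{-|S\cap A|}$. By \eqref{eq:pure},
\begin{equation}\label{eq:soft}
\E e^{-|S\cap A|}\le\E e^{-9\kappa|A'|}=\big\{1-(1-e^{-1})(1-e^{-9\kappa})\big\}^{|A|}\le e^{-3\kappa|A|}.
\end{equation}
The last step uses $1-e^{-u}\ge(1-e^{-1})u$ on $[0,1]$ and $(1-e^{-1})^2>1/3$.

\emph{Step 2: a Gaussian experiment.} Take $G$ independent of $S$, and write $x=x(S)$. For $s>0$ put
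\[
V_s=sx+G,\qquad\hat x^s=\E[x\mid V_s],\qquad D(s)=\E\|x-\hat x^s\|^2 .
\]
Let $I(s)$ be the mutual information between $S$ and $V_s$, which equals that between $x$ and $V_s$. In this parametrization the identity of \citet{GSV05} states that $I(s)=\int_0^suD(u)\,du$.

Fix $y>0$, let $s=1/y$, and let $\hat A=\{i:\hat x_i^s>2y\}$, a function of $V_s$. Suppose that $x_i>3y$ and $i\notin\hat A$, or that $x_i\le y$ and $i\in\hat A$. In either case $|x_i-\hat x_i^s|>y$, and the two cases exclude each other. Since $3\kappa\le1$, it follows that
\begin{equation}\label{eq:count}
3\kappa\,\#\{i:x_i>3y\}-\#\{i\in S:x_i>y\}\le3\kappa|\hat A|-|S\cap\hat A|+\frac{\|x-\hat x^s\|^2}{y^2}.
\end{equation}
Under the product of the marginal laws of $S$ and $V_s$, the variable $\exp(3\kappa|\hat A|-|S\cap\hat A|)$ has mean at most one, by \eqref{eq:soft}. The Donsker--Varadhan inequality $\E_Q\phi\le\mathrm{KL}(Q\|P)+\log\E_Pe^\phi$ therefore gives
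\[
\E\big[3\kappa|\hat A|-|S\cap\hat A|\big]\le I(s).
\]
Take expectations in \eqref{eq:count} and integrate over $y\in(0,\infty)$. The left side becomes the left side of \eqref{eq:dual}, which is thus at most
\[
\int_0^\infty\Big\{\frac{I(s)}{s^2}+D(s)\Big\}ds=2\int_0^\infty D(s)\,ds .
\]
The equality follows from the formula for $I(s)$ and Tonelli's theorem.

\emph{Step 3: the area bound $\int_0^\infty D(s)\,ds\le2W(x)$.} This is the argument of \citet[Proposition~2.3]{Zadik26} with a penalty added, and we claim no novelty for it.\footnote{The maximal Gaussian correlation is also compared with the integrated Bayes risk in the preprint \emph{Information, Estimation and the Sub-Gaussian Comparison Theorem}, arXiv:2612.31552.} Kantorovich duality \citep[Theorem~5.10]{Villani09} states that
\begin{equation}\label{eq:kant}
W(x)=\inf_\varphi\Big\{\E\varphi(S)+\E\max_{S'}\big[G^\top x(S')-\varphi(S')\big]\Big\},
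\end{equation}
where $S'$ ranges over the support of $\mu$ and $\varphi$ over real functions on that support. Fix $\varphi$. For each value of $(S,G)$ define, for $s\ge0$,
\[
\Phi(s)=\max_{S'}\Big[G^\top\{x(S')-x(S)\}-\varphi(S')+\varphi(S)-\frac s2\|x(S')-x(S)\|^2\Big].
\]
A maximizer $S_s$ also maximizes $V_s^\top x(S')-s\|x(S')\|^2/2-\varphi(S')$. With a fixed rule for ties it is a function of $V_s$, so $D(s)\le\E\|x(S_s)-x(S)\|^2$. The function $\Phi$ is continuous and piecewise linear, with slope $-\|x(S_s)-x(S)\|^2/2$ almost everywhere. It is nonnegative because $S'=S$ is allowed. Hence
\[
\int_0^\infty D(s)\,ds\le2\,\E\Phi(0).
\]
Since $G$ and $S$ are independent, $\E\Phi(0)$ is the expression in braces in \eqref{eq:kant}. Taking the infimum over $\varphi$ proves the area bound, and with it \eqref{eq:dual}.

\emph{Step 4: separation.} We work in the finite dimensional space of maps from the support of $\mu$ to $\R^U$. Let $\mathcal Z$ be the set of maps $Z$ with $\E\exp\{g^\top Z(S)\}\le\exp(\|g\|^2/2)$ for all $g$. It is closed and convex. By Jensen's inequality it contains $\E[G\mid S]$ for every coupling of $G$ and $S$. Let $\mathcal V$ be the compact convex set of maps $(\kappa\one-v)/4$, where $v(S)\in[0,1]^U$ vanishes off $S$. If the two sets were disjoint, strict separation would give a map $x$ with
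\[
W(x)\le\sup_{Z\in\mathcal Z}\E[x^\top Z]<\min_{Z\in\mathcal V}\E[x^\top Z]=\frac14\,\E\Big[\kappa\sum_{i\in U}x_i-\sum_{i\in S}(x_i)_+\Big].
\]
This contradicts \eqref{eq:dual}. So $(\kappa\one-v)/4\in\mathcal Z$ for some $v$, and this is \eqref{eq:subg}.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $v$ satisfy \eqref{eq:subg}. For every real array $(f_e)$ with $\max_e|f_e|\le1/64$, writing $\|f\|_c^2=\sum_ec_ef_e^2$,
\[
\E\exp\Big\{\sum_{e=\{i,j\}}c_ef_e\,(v_iv_j-\kappa^2)\Big\}\le\exp\Big\{32\kappa^2\|f\|_c^2+32\sqrt{2\Gamma}\,\|f\|_c\Big\}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the symmetric matrix with entries $F_{ij}=c_{\{i,j\}}f_{\{i,j\}}$ and zero diagonal. Put $g=F\one$ and $Z=v-\kappa\one$. The exponent on the left equals $\kappa g^\top Z+Z^\top FZ/2$. By the Cauchy--Schwarz inequality the left side is at most
\[
\big\{\E\exp(2\kappa g^\top Z)\big\}^{1/2}\,\big\{\E\exp(Z^\top FZ)\big\}^{1/2}.
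\]
From \eqref{eq:c} we get $g_i^2\le\sum_{e\ni i}c_ef_e^2$, so $\|g\|^2\le2\|f\|_c^2$. By \eqref{eq:subg} the first factor is at most $\exp(32\kappa^2\|f\|_c^2)$.

Let $Q=(F^2)^{1/2}$. The absolute row sums of $F$ are at most $1/64$, so the eigenvalues of $Q$ lie in $[0,1/64]$. With $G$ standard Gaussian and independent of $Z$,
\begin{align*}
\E\exp(Z^\top FZ)&\le\E\exp(Z^\top QZ)=\E\exp\big(\sqrt2\,G^\top Q^{1/2}Z\big)\\
&\le\E\exp(16\,G^\top QG)=\det(\mathrm{Id}-32Q)^{-1/2}\le\exp(32\operatorname{tr}Q).
\end{align*}
It remains to show that $\operatorname{tr}Q$, the nuclear norm of $F$, is at most $2\sqrt{2\Gamma}\,\|f\|_c$.

Build a matching greedily, scanning the pairs in decreasing order of $c_e$. Let $\beta_i$ be the importance of the matched pair that contains $i$, or zero if there is none. Then $\sum_i\beta_i\le2\Gamma$, and every pair $e$ has an endpoint $i$ with $\beta_i\ge c_e$. Assign $e$ to one such endpoint, written $e\to i$. We have $F=F_1+F_1^\top$, where row $i$ of $F_1$ holds the entries of the pairs assigned to $i$. The nuclear norm of a matrix is at most the sum of the Euclidean norms of its rows. Therefore
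\[
\operatorname{tr}Q\le2\sum_i\Big(\sum_{e\to i}c_e^2f_e^2\Big)^{1/2}\le2\sum_i\beta_i^{1/2}\Big(\sum_{e\to i}c_ef_e^2\Big)^{1/2}\le2\sqrt{2\Gamma}\,\|f\|_c .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unbounded}
Let $v\in[0,1]^U$ satisfy \eqref{eq:subg}. Then \eqref{eq:W1} holds with $\zeta=0$.
\end{lemma}

\begin{proof}
Since $\kappa\le1/18$, we have $T>7.5$ and $\lambda\le\eta\le1/1920$. For $x\in[-\infty,\infty)$ let $\psi(x)=\log(1-\lambda+\lambda e^x)$, and let $\bar x$ be the nearest point of $[-2,T]$. We claim that
\begin{equation}\label{eq:psi}
\lambda\bar x+\lambda\bar x^2/30+\eta(x-T)_+\le\psi(x).
\end{equation}
Note that $\lambda e^T=8\eta$. On $[-2,T]$ we therefore have $\lambda e^{-2}\le\psi'\le1/2$, so $\psi''=\psi'(1-\psi')\ge\lambda/15$. As $\psi(0)=0$ and $\psi'(0)=\lambda$, the claim holds on this interval. For $x>T$ it follows from $\psi'(x)\ge\psi'(T)=8\eta/(1-\lambda+8\eta)\ge\eta$. For $x<-2$ the left side is $-28\lambda/15\le\log(1-\lambda)\le\psi(x)$.

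Now put $x_e=\log r_e$. For $e=\{i,j\}$, since $0\le v_iv_j\le1$,
\[
r_e^{4w_e}\le\exp\big\{\eta c_ev_iv_j\bar x_e+\eta c_e(x_e-T)_+\big\}.
\]
Apply Lemma~\ref{lem:quad} with $f=\eta\bar x$, which is allowed because $\eta T=1/256$. We get
\[
\log\E\prod_er_e^{4w_e}\le\sum_ec_e\big\{\lambda\bar x_e+\eta(x_e-T)_+\big\}+32\eta\lambda\|\bar x\|_c^2+32\eta\sqrt{2\Gamma}\,\|\bar x\|_c .
\]
Here $32\eta\le1/60$. By the inequality of arithmetic and geometric means,
\[
32\eta\sqrt{2\Gamma}\,\|\bar x\|_c\le\frac\lambda{60}\|\bar x\|_c^2+\frac{30720\,\eta^2\Gamma}\lambda\le\frac\lambda{60}\|\bar x\|_c^2+\frac{2^{15}\lambda\Gamma}{\kappa^4}.
\]
The result now follows from \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
\emph{Partition of the samples.} Let $\cR_1$ be the support of $\mu$. While $\cR_j$ is nonempty, let $A_j$ maximize
\[
e^{\tau|A|/2}\,\mu\{S\in\cR_j:S\cap A=\emptyset\}
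\]
over $A\subset U$, with a fixed rule for ties. Put $\Omega_j=\{S\in\cR_j:S\cap A_j=\emptyset\}$ and $\cR_{j+1}=\cR_j\setminus\Omega_j$. Comparison with $A=\emptyset$ gives
\begin{equation}\label{eq:greedy}
\mu(\Omega_j)\ge e^{-\tau|A_j|/2}\mu(\cR_j)>0,
\end{equation}
so the $\Omega_j$ form a finite partition of the support. For $A$ disjoint from $A_j$, comparison with $A\cup A_j$ gives
\[
\mu(S\cap A=\emptyset\mid\Omega_j)\le e^{-\tau|A|/2}.
\]
The law of $S\cup A_j$ given $\Omega_j$ therefore satisfies \eqref{eq:pure}. Let $v^{(j)}$ be the map of least Euclidean norm that satisfies Lemma~\ref{lem:subg} for this law. For $S\in\Omega_j$ define
\[
\zeta(S)=|A_j|,\qquad v_i(S)=v_i^{(j)}(S\cup A_j)\,\one\{i\notin A_j\}.
\]
Then $v_i(S)=0$ for $i\notin S$. Off the support of $\mu$, set $v=0$ and $\zeta=0$.

These maps are Borel in $\mu$. The partition is determined by finitely many comparisons of continuous functions of $\mu$. The solutions in Lemma~\ref{lem:subg} form a nonempty compact convex set whose graph, as the law varies, is closed. The least norm is thus lower semicontinuous, so its unique minimizer has a Borel graph and is a Borel function of the law.

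\emph{Proof of \eqref{eq:W1}.} Conditionally on $\Omega_j$, apply Lemma~\ref{lem:unbounded} to $v^{(j)}$, with $r_e$ replaced by $1$ for each pair that meets $A_j$. This gives
\[
\E_\mu\Big[\prod_er_e^{4w_e}\,\Big|\,\Omega_j\Big]\le\exp\Big(\frac{2^{15}\lambda\Gamma}{\kappa^4}\Big)\prod_{e:\,e\cap A_j=\emptyset}(1-\lambda+\lambda r_e)^{c_e}.
\]
By \eqref{eq:c}, the product of the factors omitted on the right is at least $(1-\lambda)^{|A_j|}\ge e^{-2\lambda|A_j|}$. Multiplying by $e^{-2\lambda|A_j|}\mu(\Omega_j)$ and summing over $j$ proves \eqref{eq:W1}.

\emph{Proof of \eqref{eq:W2}.} Let $\cE$ attain the minimum in $\Delta_\mu(\tau,\tau y/4)$. If $|A_j|>y$, then \eqref{eq:Delta} and \eqref{eq:greedy} give
\[
\mu(\Omega_j\setminus\cE)\le e^{\tau y/4-\tau|A_j|}\le e^{-\tau y/4}\,e^{-\tau|A_j|/2}\le e^{-\tau y/4}\,\frac{\mu(\Omega_j)}{\mu(\cR_j)}.
\]
The sum of these bounds over the $j$ with $\mu(\cR_j)\ge e^{-\tau y/8}$ is at most $e^{-\tau y/8}$. All remaining $\Omega_j$ lie in the first $\cR_j$ whose probability is below $e^{-\tau y/8}$. Adding $\mu(\cE)$ to these two contributions proves \eqref{eq:W2}.
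\end{proof}

\end{document}
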